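\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title{A Short Proof of the Semirobustness Guarantee for Subnetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Craig, Andle, Nowak and Yasaei Sekeh states that adversarial robustness passes from the early layers of a neural network to the later ones, under two assumptions on consecutive layers. We prove it from the inequality $\log t\le t-1$ and one telescoping sum. The proof follows a single attack through all the layers, so it needs no input density, invertible layers, change of variables, or transfer of robustness from one layer to the next. The original statement leaves open whether the perturbation in its assumptions may depend on the sample. For class-valued outputs we prove the theorem under either reading. For real-valued scores we prove it for sample-dependent perturbations, with a larger and optimal constant, and show that it is false for fixed ones.
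\end{abstract}

\section{Introduction}

Small perturbations of an input can change the prediction of a deep neural network \cite{szegedy}. Adversarial training \cite{madry} reduces this weakness at a considerable cost, which makes it natural to ask what follows when only part of a network is robust.

Ilyas et al.\ \cite{ilyas} measure the robustness of a feature by its expected worst-case correlation with the label. Craig et al.\ \cite{craig} extend this measure to subnetworks and call it \emph{semirobustness}. Their main result \cite[Theorem 2]{craig} carries semirobustness from the first $a$ layers to the rest of the network. Its proof treats one layer by rewriting expectations as integrals of densities, changing variables through a layer map taken to be one-to-one, and combining several infima. It then repeats this step along the network, using a separate theorem that relates layers to subnetworks. We know of no other proof.

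In this paper we avoid comparing the worst cases of different layers. The argument rests on the following observation.

\begin{center}
\begin{tcolorbox}
\textit{Along any one attack, the assumed gains of the layers add up to the claimed bound with two units to spare. It therefore suffices to use an attack that comes within two units of the worst case at the last layer.}
\end{tcolorbox}
\end{center}

\paragraph{Contributions} (1) We \textbf{give a short proof} of the main theorem of \cite{craig}, using none of that paper's results. (2) We \textbf{obtain the optimal constant} from the same computation when the assumptions hold for all attacks. (3) We \textbf{show by two-layer examples} that the conventions we make explicit are needed for the theorem to be true.

\section{Subnetwork Robustness}

\paragraph{Notations}
A network has layers $f^{(1)},\dots,f^{(n)}$, and $F^{(j)}=f^{(j)}\circ\dots\circ f^{(1)}$ maps $\R^d$ to a Euclidean space $\mathcal L_j$. Fix $1\le a<n$ and split the network into $f_a=F^{(a)}$ and $f_b=f^{(n)}\circ\dots\circ f^{(a+1)}$. A sample $(\X,y)$ has law $\mathcal D$. The label takes finitely many values in a set $\Y\subseteq\R^c$, with probabilities $\pi(y)$. A \emph{readout} of layer $j$ is a map $G_j:\mathcal L_j\to\Y$. Thus $\Y$ can be the set of classes itself, or a larger set of scores as in \cite{ilyas}. Each input $x$ has a nonempty set $S_x\subseteq\R^d$ of allowed perturbations.

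Layers, readouts and the set $\{(x,s):s\in S_x\}$ are Borel, and $\mathcal D$ is completed. As in \cite{craig}, the expectations under discussion are taken to exist. We allow them to be infinite.

\begin{definition}\label{def}
{\rm (Semirobustness \cite{craig})} For $\gamma\in\R$, the subnetwork $F^{(j)}$ is $\gamma$-semirobust if some readout $G_j$, called a witness, satisfies
\[
\E M_j\ge\gamma,\qquad\text{where}\qquad M_j=\inf_{s\in S_{\X}}\,y\cdot G_j\big(F^{(j)}(\X+s)\big).
\]
\end{definition}

A layer or block of layers ending at $j$ is evaluated on the activations that precede it, so its semirobustness means this same inequality. In particular, the inequality for $f_b$ is the one with $j=n$.

An \emph{attack} is a measurable choice $\delta=\delta(\X,y)\in S_{\X}$. A fixed vector that lies in every $S_x$ is a special case. The activation and the \emph{margin} of layer $j$ under $\delta$ are
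\[
h_{\delta,j}=F^{(j)}(\X+\delta),\qquad m_j(\delta)=y\cdot G_j(h_{\delta,j}).
\]
By definition, $m_j(\delta)\ge M_j$.

\subsection{Semirobustness guarantees}

\paragraph{Mutual Information:} Let
\[
r_{\delta,j}=\frac{p(h_{\delta,j-1},h_{\delta,j}\mid y)}{p(h_{\delta,j-1}\mid y)\,p(h_{\delta,j}\mid y)}
\]
be the Radon--Nikodym derivative of the conditional joint law with respect to the product of its marginals, evaluated at the sample. Its existence is part of assumption A2 below. The class-conditional mutual information is
\[
\sum_y\pi(y)\,I(h_{\delta,j-1};h_{\delta,j}\mid y)=\E\log r_{\delta,j}.
\]
This is Shannon's information, which is the one used in the proof in \cite{craig}. Other convex generators are treated in Section~\ref{further}.

\paragraph{Assumptions:} Fix readouts $G_a,\dots,G_n$ and constants $\rho_j,U_j\ge0$. The two assumptions of \cite{craig} ask that, for $j=a+1,\dots,n$,
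\begin{align*}
&\textbf{A1:}\quad \E\log r_{\delta,j}\ge\rho_j,\\
&\textbf{A2:}\quad \E\, r_{\delta,j}\le U_j\quad\text{and}\quad \E\big[m_j(\delta)-m_{j-1}(\delta)\big]\ge1+U_j.
\end{align*}
In \cite{craig}, A2 is imposed ``for all $\delta\in S$''. This could mean all fixed vectors, or all perturbations chosen sample by sample, as they are in Definition~\ref{def}. The statement below accounts for both meanings.

\begin{theorem}\label{main}
Let $f_a$ be $\gamma_a$-semirobust with witness $G_a$, and let some attack satisfy {\bf A1} and {\bf A2}. Suppose that either
\begin{itemize}
\item[(i)] $\Y$ lies in the closed Euclidean unit ball, as it does for $\pm1$ labels, one-hot labels and probability vectors; or
\item[(ii)] $\Y$ is arbitrary and every attack satisfies {\bf A2}.
\end{itemize}
Then
\begin{equation}\label{goal}
\E M_k\ge\gamma_a+\sum_{j=a+1}^k\rho_j\qquad\text{for }k=a+1,\dots,n.
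\end{equation}
Hence every layer of $f_b$ is semirobust, and $f_b$ is $\gamma_b$-semirobust for every $\gamma_b\le\gamma_a+\sum_{j=a+1}^n\rho_j$.
\end{theorem}

Case (ii) is Theorem~2 of \cite{craig} with sample-dependent perturbations. Case (i) gives that theorem for class-valued readouts even if only fixed vectors are meant. The remaining combination, fixed vectors with real scores, is false (Section~\ref{fixed}). The witness for $f_b$ is the given $G_n$, so taking $a=n-1$ and $G_n$ to be the identity also gives Lemma~1 of \cite{craig}.

Case (ii) uses the standard fact that an infimum can be approached at every sample at once. All proofs, including one of this fact, are in Appendix~\ref{proofs}.

\begin{lemma}\label{select}
For every layer $k$, we have $\E M_k=\inf_\delta\E\, m_k(\delta)$, where $\delta$ ranges over attacks.
\end{lemma}

\noindent\textbf{Intuition:} A1 and the first half of A2 only compare two constants: they imply $\rho_j\le U_j-1$. The second half of A2 then says that layer $j$ raises the mean margin by at least $\rho_j+2$. Under a common attack these increases can simply be added.

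\subsection{Further Theoretical Insights}\label{further}

In case (ii) the spare units need not be spent, and the bound improves.

\begin{corollary}\label{sharp}
In case (ii) of Theorem~\ref{main}, for $k=a+1,\dots,n$,
\[
\E M_k\ \ge\ \gamma_a+\sum_{j=a+1}^k(1+U_j)\ \ge\ \gamma_a+\sum_{j=a+1}^k(1+e^{\rho_j}).
\]
The first inequality does not require {\bf A1}.
\end{corollary}

Mutual information is introduced in \cite{craig} through a general convex function $g$ with $g(1)=0$. Let $Q$ be the law under which $y\sim\pi$ and the two activations are drawn independently from their conditional laws given $y$. The left side of A1 then becomes $\E_Q\,g(r_{\delta,j})$, with $g(0)=g(0+)$. Shannon's information corresponds to $g(t)=t\log t$.

\begin{corollary}\label{general}
With this version of {\bf A1}, Theorem~\ref{main} holds for every $g$ in case (i), and for every $g$ with $g(t)\le1+t^2$ in case (ii). If $\Y=\R^c$ and $\gamma_a\ge0$, then case (ii) holds for every $g$, with a multiple of $G_k$ as the witness for layer $k$.
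\end{corollary}

The condition $g(t)\le1+t^2$ covers information in bits and the $\chi^2$, total variation and squared Hellinger divergences. Some restriction is unavoidable (Section~\ref{conventions}).

\section{Examples and Analysis}

\subsection{Setup}
In each example $y$ and $z$ are independent uniform signs, $\Y=\R$, $a=1$ and $n=2$. The maps $f^{(1)}$ and $G_2$ are identities, and $S_x=S$ does not depend on $x$.

Suppose that, given $y$, both $h_{\delta,1}$ and $h_{\delta,2}$ are injective functions of $z$. Their pair then takes two values, each with joint probability $1/2$ and product probability $1/4$. Hence $r_{\delta,2}=2$, and A1 and A2 hold with $\rho_2=\log2$ and $U_2=2$ as soon as
\begin{equation}\label{three}
\E\big[m_2(\delta)-m_1(\delta)\big]\ge3.
\end{equation}

\subsection{Optimality of the Constant}
Take $\X=2y+2z$, $S=[-1,1]$, $G_1(u)=u$ and $f^{(2)}(u)=4u$. Then $M_1=1+2yz$, so we may set $\gamma_1=1$. Under every attack the two inputs of a class remain distinct, and the left side of \eqref{three} is $3\,\E m_1(\delta)\ge3$. Thus case (ii) applies. Since $\E M_2=4\,\E M_1=4$, both inequalities of Corollary~\ref{sharp} are equalities.

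\subsection{Fixed Perturbations with Real Scores}\label{fixed}
Take $\X=(2y,\,y+z)$, $S=[-1,1]^2$, $G_1(u)=u_1$ and $f^{(2)}(u)=5u_2$. Then $M_1=1$, so $f_a$ is $1$-semirobust. For each fixed $\delta\in S$, both activations are injective in $z$, and $\E m_1(\delta)=2$ while $\E m_2(\delta)=5$. So A1 and A2 hold for all fixed vectors.

However, the attack $\delta=(0,-y)$ makes the output equal to $5z$. Every readout $G$ therefore satisfies
\[
\E\inf_{s\in S}\,y\,G\big(F^{(2)}(\X+s)\big)\le\E\big[y\,G(5z)\big]=0.
\]
Hence $f_b$ is not $\gamma$-semirobust for any $\gamma>0$, although the claimed level is $1+\log2$.

\subsection{Effects of the Generator and the Witness}\label{conventions}
Take $\X=(y,z)$, $S=\{0\}$, $G_1(u)=-3u_1$ and $f^{(2)}(u)=u_2$. The only attack satisfies \eqref{three}, and $G_1$ witnesses $\gamma_1=-3$. The output $z$ is independent of $y$, so again no readout makes $f_b$ semirobust at a positive level.

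For $g(t)=5t\log t$, A1 holds with $\rho_2=5\log2$, and $\gamma_1+\rho_2>0$. The theorem therefore fails for unrestricted generators. Also, $f_a$ is $1$-semirobust through the different readout $u\mapsto u_1$. So even for Shannon's information, the readout $G_a$ in A2 must be the witness for $f_a$, as it is in the proof in \cite{craig}.

\section{Related Work}

The closest work is \cite{craig}, to which the definition, the assumptions and the guarantee are due. The idea of bounding the logarithm by a linear function also comes from there, in the form $\log t\le t+1$. Using $\log t\le t-1$ instead supplies our two spare units. The main simplification is to sum under one attack and to take the worst case only at the end.

The other ingredients are classical. Lemma~\ref{select} is a version of the interchange of minimization and integration \cite[Theorem 14.60]{rw}, and we prove it in the usual way. Pydi and Jog \cite{pydi} use measurable selections to establish such equivalences between definitions of adversarial risk. The Jensen step in Corollary~\ref{sharp} is the known bound of relative entropy by $\log(1+\chi^2)$; see \cite{gibbs}.

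\section{Conclusion}

\paragraph{Discussion} The semirobustness guarantee is a telescoping sum of the margin increases assumed in A2. Corollary~\ref{sharp} shows that a bound at least as strong follows without A1. This agrees with the experimental finding in \cite{craig} that networks with similar mutual information between layers can differ greatly in robustness.

\paragraph{Looking ahead} A2 is a demanding assumption. In case (i) all margins lie in $[-1,1]$ while each layer must add $\rho_j+2$ to their mean, which forces $n=a+1$, $\rho_n=0$ and $\gamma_a\le-1$. The theorem thus has its real content for scores, where A2 must be checked against sample-dependent attacks. A substitute that can be verified on trained networks would be valuable.

\begin{thebibliography}{9}
\bibitem{szegedy} C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus, ``Intriguing properties of neural networks,'' in \emph{ICLR}, 2014.
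\bibitem{madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu, ``Towards deep learning models resistant to adversarial attacks,'' in \emph{ICLR}, 2018.
\bibitem{ilyas} A.~Ilyas, S.~Santurkar, D.~Tsipras, L.~Engstrom, B.~Tran, and A.~Madry, ``Adversarial examples are not bugs, they are features,'' in \emph{NeurIPS}, 2019.
\bibitem{craig} J.~Craig, J.~Andle, T.~S. Nowak, and S.~Yasaei Sekeh, ``A theoretical perspective on subnetwork contributions to adversarial robustness,'' arXiv:2307.03803, 2023.
\bibitem{rw} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{pydi} M.~S. Pydi and V.~Jog, ``The many faces of adversarial risk,'' arXiv:2201.08956, 2022.
\bibitem{gibbs} A.~L. Gibbs and F.~E. Su, ``On choosing and bounding probability metrics,'' \emph{International Statistical Review}, vol.~70, pp.~419--435, 2002.
\bibitem{cv} C.~Castaing and M.~Valadier, \emph{Convex Analysis and Measurable Multifunctions}, Lecture Notes in Mathematics 580, Springer, 1977.
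\end{thebibliography}

\appendix
\section{Semirobustness Guarantees}\label{proofs}

\subsection{Proof of Theorem~\ref{main}}
At the attack that satisfies both assumptions, $\log t\le t-1$ gives
\begin{equation}\label{constants}
\rho_j\le\E\log r_{\delta,j}\le\E\, r_{\delta,j}-1\le U_j-1.
\end{equation}
Now let $\delta$ be any attack that satisfies A2. Since $\E m_a(\delta)\ge\E M_a\ge\gamma_a$,
\begin{equation}\label{telescope}
\E m_k(\delta)=\E m_a(\delta)+\sum_{j=a+1}^k\E\big[m_j(\delta)-m_{j-1}(\delta)\big]
\ \ge\ \gamma_a+\sum_{j=a+1}^k(1+U_j)
\ \ge\ \gamma_a+\sum_{j=a+1}^k\rho_j+2.
\end{equation}
The expectation may be split because no summand has mean $-\infty$. In case (i) all margins lie in $[-1,1]$, so $M_k\ge m_k(\delta)-2$ and \eqref{goal} follows. In case (ii), take the infimum of \eqref{telescope} over $\delta$ and use Lemma~\ref{select}. \qed

\medskip
\noindent\emph{Remark.} A single attack also suffices when classes are encoded by their indices, so that $\Y$ is a finite set of nonnegative numbers. The constant readout $\max\Y$ has worst-case margin $y\max\Y\ge m_k(\delta)$, so by \eqref{telescope} it is a witness in the sense of Definition~\ref{def}.

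\subsection{Proof of Lemma~\ref{select}}
Since $m_k(\delta)\ge M_k$, we need only show $\inf_\delta\E m_k(\delta)\le\E M_k$, and may assume $\E M_k<\infty$. For $\varepsilon>0$, put $T_\varepsilon=M_k+\varepsilon$ where $M_k$ is finite and $T_\varepsilon=-1/\varepsilon$ where $M_k=-\infty$. At each sample $T_\varepsilon>M_k$, so we can choose $\delta\in S_{\X}$ with $m_k(\delta)<T_\varepsilon$. Then $\E m_k(\delta)\le\E T_\varepsilon$, and $\E T_\varepsilon\to\E M_k$ as $\varepsilon\to0$.

The choice can be made measurably. If $S_x=S$ and $G_k\circ F^{(k)}$ is continuous, take the first suitable term of a fixed dense sequence in $S$. For general Borel data we use the measurable projection and selection theorems \cite[Theorems III.22 and III.23]{cv}: if $(\Omega,\mathcal F,P)$ is a complete probability space and $B\in\mathcal F\otimes\mathcal B(\R^d)$, then the projection of $B$ to $\Omega$ lies in $\mathcal F$, and some measurable map on that projection has its graph in $B$. Apply them to
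\[
B=\big\{((x,y),s):\ s\in S_x,\ \ y\cdot G_k(F^{(k)}(x+s))<t\big\}.
\]
Constant values of $t$ show that $M_k$ is measurable, and $t=T_\varepsilon(x,y)$ then gives $\delta$. \qed

\subsection{Proof of Corollary~\ref{sharp}}
The first inequality in \eqref{telescope} does not use A1. Taking its infimum over $\delta$ gives the first bound. For the second, Jensen's inequality at the attack satisfying A1 gives $e^{\rho_j}\le\exp(\E\log r_{\delta,j})\le\E\, r_{\delta,j}\le U_j$. \qed

\subsection{Proof of Corollary~\ref{general}}
Write $r=r_{\delta,j}$ for the attack satisfying both assumptions. Then $\E_Q\,r=1$ and $\E_Q\,r^2=\E\, r\le U_j$.

In case (i), A2 gives $1+U_j\le2$. Hence $r$ has zero variance under $Q$, so $r=1$ and $U_j=1$. As $g(1)=0$, we get $\rho_j=0=U_j-1$. This replaces \eqref{constants}, and the rest of the proof is unchanged.

In case (ii), if $g(t)\le1+t^2$ then $\rho_j\le\E_Q\,g(r)\le1+U_j$, and the first bound of Corollary~\ref{sharp} gives \eqref{goal}. If instead $\Y=\R^c$ and $\gamma_a\ge0$, that bound gives $\E M_k>0$ whatever $g$ is. A large positive multiple of $G_k$ then witnesses any prescribed level. \qed

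\end{document}
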